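\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{infthm}[theorem]{Informal Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Ex}{\mathop{\bf E}}
\newcommand{\F}{\mathbb F_2}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}

\title{Single-copy stabilizer testing needs nearly quadratic memory\\ or exponentially many copies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent An $n$-qubit state can be tested for being a stabilizer state with $O(1)$ copies using two-copy measurements, and with $\Theta(n)$ copies using single-copy measurements. We show that this gap becomes exponential when classical memory is bounded. For every $\gamma>0$, any adaptive single-copy tester that stores at most $n^{2-\gamma}$ bits needs $2^{\Omega(n)}$ copies. The exponent $2$ is optimal, since the tester of Hinsche and Helsen stores $O(n^2)$ bits.

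The proof first uses a new inequality for the Clifford commutant to reduce the problem to a game in which stabilizer groups are chosen with hindsight. It then bounds the value of this game by an induction over scales. The first step also shows that single-copy Clifford testing needs $\Omega(n)$ queries, even with ancillas and unlimited classical memory.
\end{abstract}

\section{Introduction}

How much is lost when a quantum state can only be measured one copy at a time? For many tasks the loss is exponential \cite{CCHL}. Hinsche and Helsen \cite{HH} found that it is much smaller for the following task.

\begin{definition}[Stabilizer testing]
Given copies of an $n$-qubit pure state $\ket\psi$, decide whether it is a stabilizer state or has fidelity at most $1-\epsilon$ with every stabilizer state.
\end{definition}

For constant $\epsilon$, two-copy measurements solve this with $O(1)$ copies \cite{GNW}. Single-copy measurements solve it with $O(n)$ copies \cite{HH}, which is optimal \cite{AS}. Counted in copies, quantum memory is therefore worth only a factor of $n$.

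The two testers also differ in another resource. The two-copy tester holds $n$ qubits and $O(n)$ bits. The single-copy tester collects $O(n)$ outcomes of $n$ bits each and computes their rank, so it holds $\Theta(n^2)$ bits. We ask whether this large classical record is necessary.

\subsection{Results}

We show that it is, up to a factor $n^{o(1)}$.

\begin{infthm}[Memory--sample lower bound]
Fix $\gamma>0$. A single-copy algorithm that keeps at most $n^{2-\gamma}$ bits between copies needs $2^{\Omega(n)}$ copies to distinguish a random stabilizer state from a Haar random state. With $n^2/2^{c\sqrt{\log n}}$ bits, for a suitable constant $c$, it still needs $2^{n^{1-o(1)}}$ copies.
\end{infthm}

The algorithm may choose arbitrary POVMs adaptively, and its computation on each copy is unrestricted. So among machines of linear size, the ability to keep one copy coherent reduces the cost of stabilizer testing from $2^{\Omega(n)}$ copies to $O(1)$; see Table~\ref{tab}. The bound also applies to estimating any measure of magic accurately enough to separate stabilizer states from Haar random states.

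\begin{table}[h]
\centering\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|}\hline
\textbf{Memory between copies} & \textbf{Copies for stabilizer testing}\\\hline
$n$ qubits and $O(n)$ bits & $\Theta(1)$ \cite{GNW}\\\hline
$O(n^2)$ bits & $\Theta(n)$ \cite{HH,AS}\\\hline
$n^{2-\gamma}$ bits & $2^{\Omega(n)}$ (\emph{this work})\\\hline
\end{tabular}
\caption{Copy complexity at constant $\epsilon$.}\label{tab}
\end{table}

A part of the proof gives a second result, with no bound on classical memory.

\begin{infthm}[Clifford testing]
An adaptive single-copy algorithm, with or without ancillas, needs $\Omega(n)$ queries to distinguish a random Clifford unitary from the completely depolarizing channel. Hence Clifford testing needs $\Omega(n)$ queries, and testing any nontrivial Clifford-invariant property of states needs $\Omega(n)$ single copies.
\end{infthm}

\subsection{Technical overview}

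\paragraph{The obstacle:} Raz's method for memory lower bounds \cite{Raz16,Raz17} is strongest when one sample changes any likelihood by at most a constant factor. This fails here. An adaptive algorithm can rotate its measurement basis until $k$ unknown stabilizers are diagonal \cite{BEGMS}, and then one outcome changes likelihoods by $2^k$.

\paragraph{Reduction to a game:} Condition the random stabilizer state on having a given subgroup $C$. Given the memory, the next copy looks maximally mixed on the code space of $C$, unless a further stabilizer $P$ is unusually likely. In that case we condition on $P$ as well and continue backwards in time. This replaces the unknown pure state by a sequence of simple mixed states. The price is that their stabilizer groups are chosen with hindsight, as a function of later memory states.

\paragraph{Bounding the game:} We show that $b$ choices made with hindsight raise the probability of a memory state by at most $2^{\eta nb}$, for a small $\eta$, unless the groups hit certain short lists. We cut time into blocks with only $g\ll b$ choices each. Within a block, the groups consist of a large fixed base and a few varying generators. The statement for $O(g)$ choices is then used twice. Applied to an auxiliary program, it lets us choose the varying generators forwards in time. Applied to the original program, it shows that few essentially different bases can make a given memory state much more likely. Those bases supply the lists.

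\subsection{Related work}

\paragraph{Stabilizer and Clifford testing:} Arunachalam and Schatzki \cite{AS} raised the $\Omega(\sqrt n)$ bound of \cite{HH} to $\Omega(n)$. With \cite{BEGMS}, this determines the tradeoff between copies and \emph{quantum} memory. These works leave classical memory unlimited. For ancilla-free single-copy Clifford testing, \cite{HBD} gives an $\tilde O(n)$ upper bound at constant distance and an $\Omega(n^{1/4})$ lower bound. An improvement to $\Omega(\sqrt n)$ is reported in \cite[Section 10.30.33]{Sen}.

\paragraph{Memory--sample lower bounds:} Raz \cite{Raz16} proved that parity learning needs quadratic memory or exponentially many samples. From \cite{Raz17,GRT} we take three ideas: stopping a run when a hypothesis becomes too likely, fixing a target node, and counting the rare steps that make progress towards it. Later work lets the learner have quantum memory \cite{LRZ,QPar}, but the samples remain classical. Here the samples are quantum and the learner chooses how to measure them.

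\paragraph{The Clifford commutant:} Partial transposes of the commutant generators were studied in \cite{HH,HBD}. We need a bound on these generators under different norm conditions. The resulting Theorem~\ref{thm:one} is similar in spirit to the inequalities for global functions in \cite{EKL}.

\subsection{Open problems}
\begin{enumerate}
\item \textbf{The last factor:} Are $2^{\Omega(n)}$ copies necessary with $cn^2$ bits, for a small constant $c$? Our induction loses a constant factor at every scale and does not prove this.
\item \textbf{Hybrid memory:} Does the bound survive the addition of $cn$ qubits?
\item \textbf{Unitaries:} Does Clifford testing obey the same memory--sample tradeoff?
\end{enumerate}

\section{Preliminaries}

Logarithms are to base $2$, and $O(\cdot)$ hides universal constants in all proofs.

\subsection{Stabilizer groups}

A \emph{stabilizer group} $H$ is an abelian subgroup of the Pauli group that does not contain $-I$. It is a vector space over $\F$ of any dimension up to $n$, and it defines the state $\rho_H=2^{-n}\sum_{P\in H}P$. We identify a stabilizer state $\ket S$ with its group $S$. Groups $H,U$ are \emph{compatible} if they generate a stabilizer group $HU$. Otherwise we set $\rho_{HU}=0$. We use the distance
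\[
\delta(H,H')=\dim H+\dim H'-2\dim(H\cap H').
\]
The following elementary facts are used throughout.

\begin{fact}\
\begin{enumerate}
\item If $H\subseteq H'$, then $\rho_{H'}\preceq2^{\dim(H'/H)}\rho_H$.
\item A group lies in at most $2^{3nd}$ stabilizer groups with codimension at most $d$. A group of dimension $b$ has at most $2^{bd}$ subgroups of dimension (or codimension) $d$, and at most $2^{b^2}$ in all.
\item The intersection of $H_1,\dots,H_l$ has codimension at most $\sum_i\delta(H_i,H_{i+1})$ in each $H_j$. Also $\delta(HU,H'U')\le\delta(H,H')+\delta(U,U')$.
\item For uniformly random $S$, $\Pr[A\subseteq S]\le\prod_{0\le j<\dim A}2^{-(n-j)}$.
\end{enumerate}
\end{fact}

\subsection{Single-copy algorithms with bounded memory}

\begin{definition}
A \emph{single-copy algorithm with $t$ copies and $m$ bits of memory} is a directed graph with layers $0,\dots,t$. Layer $0$ is a single root, and every layer has at most $2^m$ nodes. Each node before layer $t$ carries a POVM $\{F_e\}$ indexed by its edges to the next layer. The algorithm measures a fresh copy with the current POVM and follows the observed edge.
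\end{definition}

Private randomness can be absorbed into the POVMs. Our bounds extend by averaging to algorithms with a free, read-only random string.

\begin{lemma}[Rare outcomes]\label{lem:rare}
Let $\rho$ be a state and $E$ a Hermitian operator commuting with it. Let $F_e\succeq0$ with $\sum_eF_e\preceq \tau I$, and put $v=\tau\tr(\rho E^2)$. For $\eta>0$, the outcomes with $\tr(F_e\rho E)>\eta\tr(F_e\rho)$ satisfy $\sum\tr(F_e\rho)\le v/\eta^2$. If $\sum_e\tr(F_e\rho)\le1$, then also $\sum_e|\tr(F_e\rho E)|\le\sqrt v$.
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, $\tr(F_e\rho E)^2\le\tr(F_e\rho)\tr(F_e\rho E^2)$. Hence $\sum_e\tr(F_e\rho E)^2/\tr(F_e\rho)\le v$, which gives both claims.
\end{proof}

\subsection{Moments and two inequalities}

For a subspace $T\subseteq\F^k\times\F^k$, put $R(T)=\big(\sum_{(x,y)\in T}\ket x\!\bra y\big)^{\otimes n}$.

\begin{fact}[Moments of stabilizer states \cite{GNW}]\label{fact:moments}
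For all $n,k\ge1$,
\[
\Ex_S\ket S\!\bra S^{\otimes k}=\frac1{2^n\prod_{j=0}^{k-2}(2^n+2^j)}\sum_{T\in\Sigma_{k,k}}R(T).
\]
Here $\Sigma_{k,k}$ is a set of $\prod_{j=0}^{k-2}(2^j+1)\le2^{k^2/2}$ subspaces, each self-dual for the standard inner product on $\F^{2k}$.
\end{fact}

\begin{fact}[Discrete Brascamp--Lieb inequality \cite{Chr}]\label{fact:bl}
Let $\phi_l:W\to W_l$ be linear maps of finite $\F$-spaces with $2\dim H\le\sum_l\dim\phi_l(H)$ for every subspace $H\subseteq W$. Then all $f_l:W_l^n\to\mathbb R_{\ge0}$ satisfy $\sum_{x\in W^n}\prod_lf_l(\phi_l(x))\le\prod_l\|f_l\|_2$.
\end{fact}

The cited theorem gives the case $n=1$. The general case follows by applying it to one coordinate at a time.

\begin{fact}[Base packing \cite{Edm}]\label{fact:edm}
A matroid on $Z$ with rank function $\mathrm{rk}$ has two disjoint bases if $|Z\setminus Z'|\ge2(\mathrm{rk}\,Z-\mathrm{rk}\,Z')$ for all $Z'\subseteq Z$.
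\end{fact}

\section{One copy of a conditioned stabilizer state}

This section shows that side information biases the next copy only by making some stabilizer likely.

\begin{theorem}[One-copy bound]\label{thm:one}
Let $C$ be a stabilizer group with $n'=n-\dim C\ge1$. Let $f$ map stabilizer states to $[0,1]$, let $M\ge4$, and let $X\ge\max\{\Ex[f\mid C\subseteq S],2^{-M}\}$. Put
\[
X^*=\max_{P\notin C}\Ex[f\mid\langle C,P\rangle\subseteq S],\qquad
\sigma=\Ex\big[f(S)\ket S\!\bra S\;\big|\;C\subseteq S\big],
\]
where $\langle C,P\rangle$ ranges over stabilizer groups. Then $\sigma\preceq2^{2\sqrt M}X\rho_C$. Moreover $\sigma=(\tr\sigma)\rho_C+\rho_CE$ for a Hermitian $E$ that commutes with $\rho_C$ and satisfies
\[
\tr(\rho_CE^2)^{1/2}\le2^{-n'/2}\big(X^*+2^{2\sqrt M}X\big).
\]
\end{theorem}

We first bound each term in the moment formula and then deduce the theorem.

\subsection{An inequality for the commutant}

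\begin{lemma}\label{lem:comm}
Let $T$ be self-dual. If an $n$-qubit operator $B$ has $\tr(B^\dagger B)\le1$ and $|\tr(BP)|\le1$ for every Pauli $P$, then $|\tr(R(T)B^{\otimes k})|\le1$.
\end{lemma}
\begin{proof}
Put $d=2^n$. The trace is $\sum_{(x,y)\in T^n}\prod_{l=1}^k\bra{y_l}B\ket{x_l}$, with $x_l,y_l\in\F^n$. Let $Q=\{x+y:(x,y)\in T\}$, and let $\mathrm{rk}\,Z=\dim Q|_Z$ for $Z\subseteq[k]$. By self-duality, $(c,c)\in T$ exactly when $c\in Q^\perp$. The words of $Q^\perp$ supported in $Z$ form the dual of $Q|_Z$, of dimension $|Z|-\mathrm{rk}\,Z$. Fix a set $Z$ that maximizes $|Z|-2\,\mathrm{rk}\,Z$.

At the sites $l\in Z$, insert the Pauli expansion $\bra yB\ket x=d^{-1}\sum_z\hat B(x+y,z)(-1)^{z\cdot x}$, where $|\hat B|\le1$ and $\sum|\hat B|^2\le d$. The trace becomes $d^{-|Z|}\sum_{a,z}\mathcal I(a,z)\prod_{l\in Z}\hat B(a_l,z_l)$, with
\[
\mathcal I(a,z)=\sum_{\substack{(x,y)\in T^n\\x_l+y_l=a_l\ (l\in Z)}}(-1)^{\sum_{l\in Z}z_l\cdot x_l}\prod_{l\notin Z}\bra{y_l}B\ket{x_l}.
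\]
This vanishes unless $a\in(Q|_Z)^n$. Translating by words $(c,c)$ supported in $Z$ shows that it also vanishes unless $z\in(Q|_Z)^n$.

Let $T'$ be the restriction of $\{(x,y)\in T:x|_Z=y|_Z\}$ to the sites outside $Z$. It is self-orthogonal, and the restriction map has a kernel of dimension $|Z|-\mathrm{rk}\,Z$. We check the condition of Fact~\ref{fact:bl} for the projections of $T'$ onto single sites. Given $H\subseteq T'$, let $Y$ be the set of sites where $H|_l=\{00,11\}$, and let $H_1$ consist of the words of $H$ supported in $Y$. These lift to words $(c,c)$ supported in $Z\cup Y$, so by the choice of $Z$,
\[
\dim H_1\le|Y|-\mathrm{rk}(Z\cup Y)+\mathrm{rk}\,Z\le|Y|/2.
\]
Deleting the sites in $Y$ from $H$ leaves a self-orthogonal code of dimension $\dim H-\dim H_1$ supported on $\sum_{l\notin Z\cup Y}\dim H|_l$ coordinates. Its dimension is at most half that number. Thus $2\dim H\le\sum_{l\notin Z}\dim H|_l$. Applying Fact~\ref{fact:bl} to translates of $|\bra yB\ket x|$ gives $|\mathcal I(a,z)|\le d^{|Z|-\mathrm{rk}\,Z}$.

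By the choice of $Z$ and Fact~\ref{fact:edm}, the code $Q|_Z$ has two disjoint information sets. Bound $|\hat B|$ by $1$ at all other sites and apply Cauchy--Schwarz to these two sets. This gives $\sum_{a,z\in(Q|_Z)^n}\prod_{l\in Z}|\hat B(a_l,z_l)|\le d^{\mathrm{rk}\,Z}$. The three powers of $d$ cancel.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}

Applying a Clifford unitary and discarding $\dim C$ qubits, we may assume $C=\{I\}$ and $n'=n$. Put $d=2^n$. Take real numbers $b_P$, indexed by unsigned Paulis, with $|b_P|\le1$ and $\sum b_P^2\le d$. Let $Z(S)=\sum_Pb_P\bra SP\ket S$. Fact~\ref{fact:moments} and Lemma~\ref{lem:comm}, with $B=d^{-1}\sum b_PP$, give $\Ex Z^k\le2^{k^2/2}$. For even $k\in[\sqrt M,\sqrt M+2]$, H\"older's inequality yields
\begin{equation}\label{eq:holder}
\Ex[fZ]\le X^{1-1/k}2^{k/2}\le2^{2\sqrt M}X.
\end{equation}
For a unit vector $\phi$, the choice $b_P=\bra\phi P\ket\phi$ gives $Z=d|\braket{\phi|S}|^2$. This proves the first claim.

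Next, $E=\sum_{P\ne I}e_PP$ with $e_P=\tr(\sigma P)$ and $|e_P|\le X^*/d$. We must bound $\|e\|_2=\sum_Pa_Pe_P$, where $a=e/\|e\|_2$. The entries with $|a_P|>d^{-1/2}$ have $\ell_1$-norm at most $\sqrt d$, so they contribute at most $X^*/\sqrt d$. The others contribute at most $2^{2\sqrt M}X/\sqrt d$, by \eqref{eq:holder} with $b_P=\sqrt d\,a_P$ on those entries. \qed

\section{Choosing stabilizer groups with hindsight}\label{sec:game}

This section bounds the game from the overview. Section~\ref{ssec:def} states the result. Sections~\ref{ssec:lists} and~\ref{ssec:track} contain the two uses of the induction hypothesis, and Section~\ref{ssec:blocks} combines them. Throughout, fix positive integers $t,w,J,r$ with
\begin{equation}\label{eq:par}
w<n,\qquad r\ge100,\qquad rnJ\le w^2,\qquad t+J<2^w.
\end{equation}
In particular $rJ\le w$.

\subsection{Marked programs and the hindsight bound}\label{ssec:def}

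The induction needs programs whose nodes record stabilizers that have already been identified.

\begin{definition}[Marked program]
A \emph{marked program of size $s\le J$} is a finite directed acyclic multigraph, whose paths have at most $t+s$ edges, with the following data.
\begin{enumerate}
\item Each node $z$ has a stabilizer group $U(z)$ of dimension at most $s$, its \emph{mark}.
\item The edges leaving a node carry operators $F_e\succeq0$ with $\sum_eF_e\preceq I$. Some edges with $F_e\propto I$ are designated \emph{idle}. For $e:y\to z$ we write $K_H(e)=\tr(F_e\rho_{HU(y)})$ and $K(e)=K_{\{I\}}(e)$.
\item The nodes have weights $q(z)\ge2^{-ns}$ with $\sum_zq(z)\le2^{ns}$ and $q(z)\ge\sum_{e:y\to z}q(y)K(e)$.
\end{enumerate}
\end{definition}

A \emph{labelled path} is a path with edges $e_i:z_{i-1}\to z_i$ for $1\le i\le l$, together with a stabilizer group $H_i$ on each edge. It may start at any node, and it may be empty. Its \emph{weight} and \emph{cost} are, respectively,
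\[
q(z_0)\prod_{i=1}^lK_{H_i}(e_i)\qquad\text{and}\qquad\sum_{i<l}\delta(H_i,H_{i+1})+\sum_{i\le l}\delta(U(z_{i-1}),U(z_i)).
\]
With trivial labels, the paths of a given length that end at $z$ have total weight at most $q(z)$. There are at most $2^w$ possible lengths.

For each $b\ge1$ we will give every node a \emph{list} $\cL_b(z)$ of stabilizer groups that contain $U(z)$ with codimension $\lfloor b/r\rfloor+1$. A group $H$ is \emph{$b$-exposed} at $z$ if it is compatible with $U(z)$ and $HU(z)$ contains a member of $\cL_1(z)\cup\dots\cup\cL_b(z)$. A labelled path is \emph{$b$-safe} if its labels have dimension at most $b$ and no non-idle edge $e_i$ has a label that is $b$-exposed at $z_{i-1}$.

\begin{definition}[Hindsight value]
A \emph{hindsight policy} is a function $\beta$ from paths to stabilizer groups. It labels a path by $H_i=\beta(e_i,\dots,e_l)$. Let $V_b(z)$ be the maximum over $\beta$ of the total weight of the paths ending at $z$ whose labelling is $b$-safe and has cost at most $b$.
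\end{definition}

\begin{theorem}[Hindsight bound]\label{thm:game}
There is a universal constant $c_0\ge1$ with the following property. Let $\alpha_0=1$ and $\alpha_b=c_0\,\alpha_{10\lfloor b/r\rfloor}$ for $b\ge1$. Lists can be assigned so that, in every marked program of size $s$ and whenever $s+2b\le J$,
\[
|\cL_b(z)|\le2^{\alpha_bw(\lfloor b/r\rfloor+1)},\qquad V_b(z)\le2^{\alpha_bw(b+1)}q(z).
\]
The lists at $z$ depend only on the part of the program from which $z$ can be reached.
\end{theorem}

The sequence $\alpha_b$ is nondecreasing. Since $10b/r\le b/\sqrt r$, we have
\begin{equation}\label{eq:alpha}
\alpha_b\le c_0^{\,1+2\log n/\log r}\qquad(b\le n).
\end{equation}
We prove the theorem by induction on $b$, for all programs at once. The case $b=0$ has no lists and is the remark on trivial labels above. For the rest of the section, fix $b\ge1$ and put
\[
g=\lfloor b/r\rfloor,\qquad\alpha=\alpha_{10g}.
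\]
Note that $10g<b\le w/2$ and $b^2\le rJ(g+1)\le w(g+1)$. No implied constant below depends on $c_0$.

\subsection{Forward policies and the lists}\label{ssec:lists}

Let $\dim G\le b$. A \emph{forward policy with base $G$} looks at the labelled path so far and, using randomness, either stops or chooses the next label $H$. It does so without seeing the next edge, and subject to
\[
G\subseteq H,\qquad\dim(H/G)\le g,\qquad\dim H\le b.
\]
Call a labelled path \emph{counted} if it is $b$-safe and has cost at most $4g$. Its \emph{mass} is its weight times the probability that the policy chooses its labels. Let $p(z)$ be the total mass of the counted paths ending at $z$. This involves only the lists at strict ancestors of $z$, so we may define $\cL_b$ in topological order.

Put $\Theta=2^{c_1\alpha w(g+1)}$, with a universal constant $c_1$ chosen below. Call $G$ \emph{heavy} at $z$ if it is compatible with $U(z)$ and some forward policy with base $G$ has $p(z)>\Theta q(z)$. Call a set of heavy groups \emph{separated} if, for any distinct members $G,G'$, the mark $U(z)$ has codimension at most $g$ in $GU(z)\cap G'U(z)$. Choose a maximal separated set by a fixed rule, and define
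\[
\cL_b(z)=\{A:\ U(z)\subseteq A\subseteq GU(z)\text{ for a member }G,\ \dim(A/U(z))=g+1\}.
\]

\begin{lemma}[Heavy groups are listed]\label{lem:lists}
At every node $z$:
\begin{enumerate}
\item every forward policy has $p(z)\le2^{2w}\Theta q(z)$;
\item every heavy group is $b$-exposed;
\item $|\cL_b(z)|\le2^{O(w(g+1))}\Theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume the lemma at all strict ancestors of $z$.

For the first claim, split each counted path at its last non-idle edge $e:y\to y'$, if it has one. If the path has positive mass, the base is compatible with $U(y)$ and not exposed at $y$. Hence $p(y)\le\Theta q(y)$. Also $K_H(e)\le2^bK(e)$, while $K_H\le K$ on idle edges. Summing over the final idle stretch gives $p(z)\le2^w(1+2^b\Theta)q(z)\le2^{2w}\Theta q(z)$.

Now let $\cG$ be any nonempty separated set of heavy groups at $z$. Choose a witnessing policy for each member, and average all masses over $\cG$. The averaged mass $\bar p(z)$ exceeds $\Theta q(z)$. We bound it from above by expanding backwards from $z$.

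\emph{Step 1: the recursion.} Let $Y^-(y,C,k)$ be the mass of the nonempty counted paths that end at $y$, have cost at most $k$, and have a last label containing $C$. Let $Y(y,C,k)$ be the mass of the counted paths ending at $y$ together with a chosen next label $H\supseteq C$ compatible with $U(y)$, where the cost including the change to $H$ is at most $k$. Both vanish for $k<0$. Intersecting $C$ with the previous label shows that
\begin{equation}\label{eq:shrink}
Y(y,C,k)\le q(y)+\sum_{C'\subseteq C}Y^-\big(y,C',k-\dim(C/C')\big).
\end{equation}

Consider the contribution of an edge $e:y\to y'$ to $Y^-(y',C,k)$. Put $k'=k-\delta(U(y),U(y'))$, $U=U(y)$ and $Y=Y(y,C,k')$, and assume $Y>0$. The contribution is at most $\tr(F_e\sigma)$, where $\sigma$ is the mass-weighted sum of $\rho_{HU}$ over the terms of $Y$. If $e$ is not idle, we omit the exposed labels from $\sigma$; in particular $\sigma=0$ if $C$ is exposed. Always $\sigma\preceq2^bY\rho_{CU}$.

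If some $P\notin CU$ has $Y(y,\langle C,P\rangle,k')\ge2^{-6w}Y$, fix one such $P$ and say that $(y,C,k')$ \emph{reveals} it. Otherwise write
\[
\sigma=(\tr\sigma)\rho_{CU}+\rho_{CU}E,\qquad E=\sum_P\mu_PP.
\]
Here $P$ runs over representatives of the nontrivial cosets of $CU$ that occur, and $\mu_P$ is the mass of the terms with $P\in HU$. Such a label $H$ contains one of the at most $2^s$ elements of $PU$, so $\mu_P\le2^{s-6w}Y$. Also $\sum_P\mu_P\le2^bY$. Hence
\[
\tr(\rho_{CU}E^2)\le\sum_P\mu_P^2\le2^{-5w}Y^2.
\]
Call a non-idle edge out of $y$ \emph{rare} for $(y,C,k')$ if $\tr(F_e\rho_{CU}E)>2^{-w}YK_C(e)$. By Lemma~\ref{lem:rare},
\begin{equation}\label{eq:rare}
\sum_{e\text{ rare}}K_C(e)\le2^{-3w}.
\end{equation}
In all cases, the contribution of $e$ is at most $K_C(e)$ times
\begin{equation}\label{eq:step}
\begin{cases}
2^{7w}\,Y(y,\langle C,P\rangle,k')&\text{if $P$ is revealed},\\
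2^b\,Y(y,C,k')&\text{if nothing is revealed and $e$ is rare},\\
(1+2^{-w})\,Y(y,C,k')&\text{otherwise}.
\end{cases}
\end{equation}

\emph{Step 2: the expansion.} Start from $\bar p(z)\le q(z)+Y^-(z,\{I\},4g)$, and apply \eqref{eq:step} and \eqref{eq:shrink} alternately. End a branch when it takes the term $q(y)$, or immediately after its $(6g+1)$-th reveal. Each nonzero branch describes a path from some $y$ to $z$, labelled by the successive groups $C$. Let $a$ be the total distance between its consecutive marks, and let $d$ be the total dimension removed in \eqref{eq:shrink}. The counter $k$ enforces $a+d\le4g$. So the labels have dimension at most $6g$, and the path is $10g$-safe with cost at most $10g$.

Suppose a branch ends with its $(6g+1)$-th reveal, at the term $Y(y,C,k)$. Then $\dim C=6g+1-d$. Let $U_*$ be the intersection of the marks on its path. Every revealed Pauli lay outside the product of the current group and the current mark, so $C\cap U_*=\{I\}$. Since $U_*$ has codimension at most $a$ in $U(z)$, we get $\dim(C\cap U(z))\le a$.

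If the policy with base $G$ contributes to $Y(y,C,k)$, then $C\cap G$ has codimension at most $g$ in $C$. Therefore
\begin{equation}\label{eq:sep}
\dim\big((C\cap G)U(z)/U(z)\big)\ge6g+1-d-g-a\ge g+1.
\end{equation}
Since $\cG$ is separated, $C\cap G$ determines $G$. So at most $2^{(6g+1)^2}$ members of $\cG$ contribute. By the first claim at $y$, every branch thus ends in a term of size at most $\Lambda q(y)$, where
\[
\Lambda=\max\big\{1,\ 2^{(6g+1)^2+2w}\Theta/|\cG|\big\}.
\]
If $\cG=\{G\}$ and $\dim(GU(z)/U(z))\le g$, then \eqref{eq:sep} is impossible and we may take $\Lambda=1$. Altogether, a branch with $x$ rare edges contributes at most $2^{O(w(g+1))}2^{bx}\Lambda$ times the weight of its labelled path.

\emph{Step 3: summing the branches.} There are $2^{O(nJ)}$ possibilities for the length of a branch and its sequences of labels and counters, since these change by $O(g)$ in total. Fix them, and fix the positions of $x$ rare edges, in at most $2^{wx}$ ways. Summing over paths from the first edge to the last and using \eqref{eq:rare}, the total weight is at most $2^{nJ}2^{-3wx}$. Hence the branches with $x$ rare edges contribute at most $2^{O(nJ)-wx}\Lambda$. As $q(z)\ge2^{-nJ}$, there is an $x_0=O(nJ/w)$ such that those with $x>x_0$ contribute at most $\Lambda q(z)$ in all.

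For the remaining branches, \eqref{eq:par} gives $bx\le bx_0=O(bw/r)=O(w(g+1))$. The choices in \eqref{eq:shrink} amount to at most $4g$ passages to a subgroup of codimension one. Each is specified by its distance from the end of the path and by one of at most $2^{6g}$ indices. So there are $2^{O(wg)}$ patterns of choices. For a fixed pattern, each label is a function of the later edges, so the labels follow one hindsight policy. The induction hypothesis for $10g$ now gives
\[
\bar p(z)\le2^{O(w(g+1))}\Lambda\big(V_{10g}(z)+q(z)\big)\le2^{O(\alpha w(g+1))}\Lambda q(z).
\]
The implied constant does not depend on $c_1$, so we let $c_1$ equal it. Then $\Theta q(z)<\bar p(z)\le\Theta\Lambda q(z)$, which forces $\Lambda>1$.

Applied to singletons, this shows that every heavy $G$ has $\dim(GU(z)/U(z))\ge g+1$. So the members of the maximal separated set are exposed, and the other heavy groups are exposed by maximality. Applied to that set, it gives $|\cG|<2^{(6g+1)^2+2w}\Theta$. Each member adds at most $2^{b(g+1)}$ groups to the list.
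\end{proof}

\subsection{From hindsight to forward policies}\label{ssec:track}

We now treat hindsight policies whose labels stay close to a fixed base. We simulate them by a forward policy that guesses each extra generator when that generator appears on a list.

\begin{lemma}[Tracking]\label{lem:track}
Let $G$ have dimension at most $b$ and be compatible with $U(z)$. Under any hindsight policy, consider the $b$-safe paths ending at $z$ that have cost at most $g$ and whose labels all contain $G$ with codimension at most $g$. Their total weight is at most $2^{O(\alpha w(g+1))}q(z)$.
\end{lemma}
\begin{proof}
\emph{Step 1: an auxiliary program.} Call the given program $\cP$. We build a marked program $\cP^+$ of size $s+b$. Since $(s+b)+10g\le J$, the induction hypothesis applies to $\cP^+$ for all budgets up to $5g$.

Its nodes are the triples $(y,D,k)$, where $y$ is a node of $\cP$, $0\le k\le4g$, and $D\supseteq G$ is compatible with $U(y)$, with $\dim(D/G)\le g$ and $\dim D\le b$. The mark is $DU(y)$. Put $\theta=2^{-(\alpha+4)w}$. The following edges leave $(y,D,k)$ whenever their endpoint is a node.
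\begin{itemize}
\item \emph{Add edges.} Let $D'\supsetneq D$ have $d=\dim(D'/D)$, and let $D'U(y)$ belong to one of the lists $\cL_1,\dots,\cL_{5g}$ of $\cP^+$ at $(y,D,k)$. There is an idle edge to $(y,D',k+d)$ with operator $\theta^dI$.
\item \emph{Step edges.} Let $e:y\to y'$ and $G\subseteq D'\subseteq D$, with $d=\dim(D/D')$. There is a non-idle edge to $\big(y',D',k+d+\delta(U(y),U(y'))\big)$. Its operator is $\theta^dF_e$ if $d\ge1$, and $(1-2^{-w})F_e$ if $d=0$. We omit it if $e$ is not idle and $D$ is $b$-exposed at $y$ in $\cP$.
\end{itemize}
The weight $q^+$ of a node is the sum of $q^+(\text{tail})K(\text{edge})$ over its incoming edges, plus the source term
\[
\iota(y,D,k)=q(y)\big(\mathbf 1[(D,k)=(G,0)]+2^{-4ng}\big).
\]
There are at most $2^{4ng}$ pairs $(D,k)$, so the sources over $y$ sum to at most $2q(y)$.

The construction is not circular. Order the nodes by $y$ and then by $\dim D$. The weight and the lists of a node depend only on earlier nodes and their edges, so they are known before its outgoing edges are defined. By the bound on list sizes, at most $2^{(\alpha+2)wd}$ add edges have a given $d$. There are at most $2^{wd}$ subgroups $D'\subseteq D$ with a given $d$. So the scalar factors at a node sum to at most $1-2^{-w}+2\sum_{d\ge1}2^{-2wd}\le1$. A path has at most $4g$ add edges. The weights are at least $2^{-n(s+4g)}$ and sum to at most $2^{w+1+ns}$. Hence $\cP^+$, and each initial part of it, has size $s+b$.

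\emph{Step 2: $q^+$ comes from a forward policy.} Starting at $y$, draw $(D,k)$ with probability $\iota(y,D,k)/2q(y)$. Use the scalar factors as probabilities to choose either an add edge or a subgroup $D'\subseteq D$. Follow an add edge privately. If a subgroup is chosen, play the label $D$ and afterwards replace $D$ by $D'$. Stop with the remaining probability, or when a required edge is absent. This is a forward policy on $\cP$ with base $G$, and every path of $\cP^+$ projects to a counted path. A path visits at most one node of the form $(z,G,k)$. So Lemma~\ref{lem:lists} gives
\begin{equation}\label{eq:qplus}
\sum_kq^+(z,G,k)\le2p(z)\le2^{2w+1}\Theta q(z).
\end{equation}

\emph{Step 3: lifting.} Take a path of positive weight as in the statement, with labels $H_1,\dots,H_l$, and put $H_{l+1}=G$. We lift it to $\cP^+$, starting at $(z_0,G,0)$ and keeping $D\subseteq H_i$ before the edge $e_i$. While $H_iU(z_{i-1})$ contains a group $A$ listed at the current node of $\cP^+$, take the add edge to $D'=H_i\cap A$. This is allowed because $D'U(z_{i-1})=A$. Then take the step edge over $e_i$ with $D'=D\cap H_{i+1}$. It has not been omitted, because $D\subseteq H_i$ and the original path is $b$-safe.

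The total dimension removed from $D$ is at most $g+\sum_{i<l}\delta(H_i,H_{i+1})$, and the same amount is added. So the counter stays at most $4g$, and the lift ends at some $(z,G,k)$.

Fix a complement of the unsigned image of $G$ in $\F^{2n}$. Let $\tilde H_i$ consist of the elements of $H_i$ whose unsigned part lies in this complement. Then $\tilde H_iG=H_i$, $\dim\tilde H_i\le g$, and $\delta(\tilde H_i,\tilde H_{i+1})=\delta(H_i,H_{i+1})$. Put the label $\tilde H_i$ on the step edge over $e_i$ and on the add edges just before it. These labels follow a hindsight policy on $\cP^+$. The lift is $5g$-safe by construction, and its cost is at most $g+4g$. Its weight is at least $\theta^{4g}/4$ times the original weight, and distinct paths have distinct lifts. The total weight in the statement is therefore at most
\[
4\theta^{-4g}\sum_kV_{5g}(z,G,k)\le4\theta^{-4g}\,2^{\alpha w(5g+1)}\sum_kq^+(z,G,k).
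\]
Now apply \eqref{eq:qplus}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:game}}\label{ssec:blocks}

On a labelled path put $d_j=\delta(H_j,H_{j+1})+\delta(U(z_{j-1}),U(z_j))$. Call consecutive edges $e_i,\dots,e_l$ a \emph{block} if $d_i+\dots+d_{l-1}\le g$. Cutting greedily from the end splits a path of cost at most $b$ into at most $b/(g+1)+1$ blocks.

We first bound the total weight of the $b$-safe single blocks ending at $z$ under a hindsight policy. Fix the last edge $e:y\to z$. This fixes its label $H$, and $K_H(e)\le2^bK(e)$. We may assume that $H$ is compatible with $U(y)$. The intersection $G$ of the labels of the block is one of at most $2^{b^2}$ subgroups of $H$, and it has codimension at most $g$ in each label. For each $G$, Lemma~\ref{lem:track} applies to the block without its last edge. Summing over $G$ and $e$ gives at most $\Gamma q(z)$, where $\Gamma=2^{O(\alpha w(g+1))}\ge2$.

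Once the last block of a path is fixed, the earlier labels again follow a hindsight policy. By induction on $j$, the $b$-safe paths ending at $z$ that split into $j$ blocks have total weight at most $\Gamma^jq(z)$. Hence
\[
V_b(z)\le2\,\Gamma^{b/(g+1)+1}q(z)=2^{O(\alpha w(b+1))}q(z).
\]
Together with the third claim of Lemma~\ref{lem:lists}, this closes the induction if $c_0$ is large enough. \qed

\section{Lower bound for stabilizer testing with bounded memory}\label{sec:main}

We can now prove the main result.

\begin{theorem}[Memory--sample lower bound]\label{thm:main}
There is a universal constant $c_2$ with the following property. Let $r\ge100$ be an integer, put $\lambda=2^{c_2(1+\log n/\log r)}$, and suppose that
\[
n\le m\le\frac{n^2}{r\lambda^2},\qquad t\le2^{n/\lambda}.
\]
Run a single-copy algorithm with $t$ copies and $m$ bits of memory, either on a uniformly random stabilizer state or on the maximally mixed state. The two distributions of its final node are within total variation distance $2^{-n/4}$.
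\end{theorem}

Section~\ref{ssec:likely} shows that no small group of stabilizers becomes likely. Section~\ref{ssec:bias} deduces the theorem and its consequence for testing.

\subsection{No small subgroup becomes likely}\label{ssec:likely}

Put $u=\lceil16m/n\rceil$, $J=6u$, $w=\lceil11n/\lambda\rceil$ and $\alpha=\alpha_{2u}$. Then \eqref{eq:par} holds and $2\sqrt m\le w$. By \eqref{eq:alpha}, a large $c_2$ makes $\alpha w/n$ smaller than any prescribed constant. It also makes $n$ large, since $n\ge r\lambda^2$.

View the algorithm as a marked program of size $2u$, with trivial marks and no idle edges. Give the root weight $1$, and put $q(z)=2^{-m}+\sum_{e:y\to z}q(y)K(e)$ elsewhere. Then $\sum_zq(z)\le(t+1)^2\le2^{2w}$. Theorem~\ref{thm:game} applies for all $b\le2u$.

\emph{Stop} a run on $\ket S$ as soon as it reaches a node where $S$ is $2u$-exposed. Let $X(z,C)$ be the probability, conditioned on $C\subseteq S$, that the run reaches $z$ without having been stopped earlier. Put $\hat X(z,C)=\max\{X(z,C),q(z)\}$.

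\begin{lemma}\label{lem:likely}
For $1\le\dim A\le u$ we have $X(z,A)\le2^{O(\alpha w)\dim A}q(z)+\eta(z,A)$, where $\eta\ge0$ and $\sum_{z,A}\eta(z,A)\le2^{-n}$.
\end{lemma}
\begin{proof}
Let $\dim C\le2u$. Apply Theorem~\ref{thm:one} with $M=m$ and $X=\hat X(y,C)$, where $f(S)$ is the probability of reaching $y$ without being stopped there or earlier. An edge $e:y\to y'$ contributes $\tr(F_e\sigma)$ to $X(y',C)$, and this is zero if $C$ is exposed at $y$.

If some $P\notin C$ has $X(y,\langle C,P\rangle)>2^{n/8}\hat X(y,C)$, fix one and say that it is revealed. Otherwise, call $e$ rare if $\tr(F_e\rho_CE)>2^{-w}\hat X(y,C)K_C(e)$. By Theorem~\ref{thm:one} and Lemma~\ref{lem:rare},
\begin{equation}\label{eq:rare2}
\sum_{e\text{ rare}}K_C(e)\le2^{2w-n+\dim C}\big(2^{n/8}+2^w\big)^2\le2^{-n/2}.
\end{equation}
Since $\sigma\preceq2^w\hat X(y,C)\rho_C$, the contribution of $e$ is at most $K_C(e)$ times
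\begin{equation}\label{eq:step2}
\begin{cases}
2^{w-n/8}\hat X(y,\langle C,P\rangle)&\text{if $P$ is revealed},\\
2^w\hat X(y,C)&\text{if nothing is revealed and $e$ is rare},\\
(1+2^{-w})\hat X(y,C)&\text{otherwise}.
\end{cases}
\end{equation}

Let $i=\dim A$. Expand $\hat X(z,A)$ using \eqref{eq:step2} and $\hat X\le q+X$, noting that $\hat X=q$ at the root. Cut off a branch after $u$ reveals, using $\hat X(y,C)\le2^mq(y)\le2^{nu/16}q(y)$. A branch with $j$ reveals and $x$ rare edges then contributes at most $3\cdot2^{(w-n/16)j+wx}$ times the weight of a labelled path. This path is $(i+j)$-safe and has cost at most $j$. For fixed $A$, all labels follow one hindsight policy.

By Theorem~\ref{thm:game}, the branches with $x\le40(i+j)$ contribute at most
\[
\sum_{j=0}^u3\cdot2^{(w-n/16)j+40w(i+j)+\alpha w(i+j+1)}q(z)\le2^{O(\alpha w)i}q(z).
\]
Let $\eta(z,A)$ be the contribution of the other branches. For given $i$ and $j$, there are at most $2^{6n(i+j)}$ choices of $A$, the length and the sequence of labels. Fix these and sum over paths from the first edge to the last, with any endpoint $z$. By \eqref{eq:rare2}, the branches with $x$ rare edges give at most $3\cdot2^{2w}(2^{2w-n/2})^x\le2^{n-nx/4}$. Hence
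\[
\sum_{z,A}\eta(z,A)\le\sum_{i\ge1,\,j\ge0}2^{6n(i+j)}\,2^{n+1-10n(i+j)}\le2^{-n}.\qedhere
\]
\end{proof}

\subsection{Bounding the bias}\label{ssec:bias}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first bound the probability of stopping. Each of the $2u$ lists at a node holds at most $2^{\alpha wd}$ groups, all of one dimension $d$ with $1\le d\le u$. Such a group $A$ has $\Pr[A\subseteq S]\le2^{-nd/2}$. By Lemma~\ref{lem:likely}, the stopping probability is at most
\[
\sum_z\sum_{A\text{ listed at }z}\Pr[A\subseteq S]\,X(z,A)\le2u\,2^{2w}\max_{d\ge1}2^{(O(\alpha w)-n/2)d}+2^{-n}\le2^{-n/3}.
\]

Now compare the sub-distribution $X(\cdot,\{I\})$, layer by layer, with the distribution produced by the maximally mixed state $\rho_{\{I\}}$. In one step, their $\ell_1$ distance grows by at most the stopped mass plus $\sum_y\sum_e|\tr(F_e\rho_{\{I\}}E_y)|$. Here $E_y$ is the operator of Theorem~\ref{thm:one} at the node $y$, for $C=\{I\}$. By that theorem and Lemmas~\ref{lem:rare} and~\ref{lem:likely}, the sum of these terms over all layers is at most
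\begin{equation}\label{eq:hybrid}
\sum_y2^{-n/2}\Big(\max_{P\ne\pm I}X(y,\langle P\rangle)+2^w\hat X(y,\{I\})\Big)\le2^{-n/2+O(\alpha w)}\le2^{-n/3}.
\end{equation}
Restoring the stopped runs, the final distance is at most $3\cdot2^{-n/3}\le2^{-n/4}$.
\end{proof}

\begin{corollary}[Stabilizer testing]
Fix $\gamma\in(0,1]$. Let $n$ be large and $0<\epsilon\le1-2^{-n/2}$. A single-copy stabilizer tester with success probability $2/3$ needs
\begin{enumerate}
\item $2^{c_\gamma n}$ copies if it has at most $n^{2-\gamma}$ bits of memory, where $c_\gamma=2^{-O(1/\gamma)}$;
\item $2^{n/2^{O(\sqrt{\log n})}}$ copies if it has at most $n^2/2^{c\sqrt{\log n}}$ bits, for a universal constant $c$.
\end{enumerate}
\end{corollary}
\begin{proof}
A Haar random state has fidelity above $2^{-n/2}$ with a fixed state with probability $(1-2^{-n/2})^{2^n-1}$. There are $2^{O(n^2)}$ stabilizer states, so it is $\epsilon$-far from all of them with probability $1-o(1)$. By \cite{CCHL}, any $o(2^{n/2})$ adaptive single-copy measurements distinguish it from the maximally mixed state with advantage $o(1)$. Combine this with Theorem~\ref{thm:main}, taking $r=\lceil n^{\gamma/2}\rceil$ or $r=2^{\lceil\sqrt{\log n}\rceil}$.
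\end{proof}

\section{Lower bound for single-copy Clifford testing}

In this section classical memory is unlimited. In each query, the algorithm prepares any state of $n$ qubits and an ancilla, applies the unknown channel once to the $n$ qubits, and measures everything. All choices may depend on the earlier outcomes.

\begin{theorem}[Random Clifford unitaries]\label{thm:cliff}
There is a constant $c>0$ such that, for large $n$, any such algorithm with $t\le cn$ queries distinguishes a uniformly random Clifford unitary from the completely depolarizing channel with advantage at most $2^{-n/4}$.
\end{theorem}
\begin{proof}
View the algorithm as a tree. A query has outcome probabilities $\tr(F_e\Phi)$, where $\Phi$ is the $2n$-qubit Choi state of the channel. Here $F_e\succeq0$ and $\sum_eF_e=2^n\xi\otimes I\preceq2^nI$, with $\xi$ the transpose of the reduced input state. Let $q(z)$ be the probability of reaching $z$ under the depolarizing channel. Nodes with $q(z)=0$ are unreachable and can be deleted. The Choi states of Clifford unitaries form a set $\mathcal C$ of stabilizer states, of density $\prod_{j=1}^n(1-4^{-j})/\prod_{j=1}^{2n}(1+2^{-j})>1/4$.

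We repeat Section~\ref{sec:main} on $2n$ qubits, with no stopping, $\alpha=1$, and
\[
X(z,C)=\Ex\big[\mathbf 1_{\mathcal C}(S)\Pr[z\mid S]\;\big|\;C\subseteq S\big].
\]
Take $w$ to be a small constant multiple of $n$, and choose $c$ so that $t+1\le w$ and $2\sqrt{2nt}\le w$. The proof of Lemma~\ref{lem:likely} for $\dim A=1$ carries over with four changes.
\begin{enumerate}
\item We have $\Pr[y\mid S]\le4^{nt}q(y)$. So we apply Theorem~\ref{thm:one} with $M=2nt$, after dividing $f$ by $4^{nt}q(y)$.
\item Lemma~\ref{lem:rare} now has $\tau=2^n$, while Theorem~\ref{thm:one} on $2n$ qubits gains a factor $2^{-n}$ in $\tr(\rho_CE^2)$. So \eqref{eq:rare2} and \eqref{eq:step2} are unchanged.
\item We need only labels $C$ contained in a member of $\mathcal C$, since $X$ vanishes on the others. For these, $\rho_C$ is maximally mixed on the reference half, so $\sum_eK_C(e)=1$.
\item There are $j\le t$ reveals, so no cutoff is needed. At most $t+1$ paths end at $z$, each of weight at most $2^{t(1+j)}q(z)$. Their total is at most $2^{w(j+2)}q(z)$, which replaces Theorem~\ref{thm:game}.
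\end{enumerate}
Thus \eqref{eq:hybrid} holds. It bounds the $\ell_1$ distance on the leaves between $X(\cdot,\{I\})$ and $\Pr[S\in\mathcal C]\,q$ by $2^{-n/3}$. Divide by $\Pr[S\in\mathcal C]$.
\end{proof}

\begin{corollary}
Single-copy Clifford testing needs $\Omega(n)$ queries. Distinguishing any two nonempty Clifford-invariant sets of $n$-qubit states needs $\Omega(n)$ single copies.
\end{corollary}
\begin{proof}
Let $W$ be a random Clifford unitary, and let $W_0$ be a fixed unitary far from the Clifford group. Then $WW_0$ is equally far. A query to $WW_0$ is a query to $W$ with a different input. By Theorem~\ref{thm:cliff}, both $W$ and $WW_0$ are indistinguishable from the depolarizing channel with $cn$ queries. Similarly, a copy of $W\rho W^\dagger$ costs one query to $W$. So a random element of any Clifford orbit is indistinguishable from the maximally mixed state with $cn$ copies.
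\end{proof}

\end{document}
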